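\documentclass[11pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,text={460pt,660pt},centering]{geometry}
\usepackage{amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{hyp}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathfrak{I}}
\newcommand{\gm}{\mathfrak{g}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\un}{\mathbf{1}}
\newcommand{\so}{\mathsf{s}}
\newcommand{\ta}{\mathsf{t}}
\newcommand{\av}[1]{\left[#1\right]_T}
\DeclareMathOperator{\Diag}{Diag}

\title[Control versus eradication in an SIS model]{Control versus eradication
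in a heterogeneous SIS model with symmetric contacts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We ask how well an efficient algorithm can approach the Pareto frontier
  between vaccine coverage and endemic prevalence. We work in the
  heterogeneous SIS model with a symmetric transmission kernel, a constant
  recovery rate and the uniform cost.

  Suppose there are finitely many groups, and that some strategy of cost $c$
  leaves a prevalence $\ell$. In polynomial time one can eradicate the disease
  at cost $2c+\ell+\varepsilon$, or bring the prevalence below
  $5((c+\ell)/\varepsilon)^{1/3}$ at cost $(1+\varepsilon)c$. Under the Unique
  Games Conjecture, both the threshold $2c+\ell$ and the exponent $1/3$ are
  sharp, for each fixed rational ratio $\ell/c>0$ and small $\ell$. Under the
  same conjecture, the best approximation ratio for the cost plus $\lambda$
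  times the prevalence is $\max(2,1/\lambda)$, and a single eradication
  strategy achieves it for all $\lambda$. For positive semi-definite kernels,
  the coefficient $2$ is replaced by $1$.

  For a general feature space and a waning vaccine, we also give local
  feedback laws which do not use the kernel. In long-run average, they keep
  the prevalence below any prescribed positive level, with a coverage at most
  equal to these thresholds.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

Delmas, Dronnier and Zitt~\cite{ddz} treat vaccination in a heterogeneous
population as a problem with two objectives, a cost and a loss. The loss is
either the effective reproduction number $R_e$ or the endemic prevalence $\I$.
For each loss they prove that Pareto optimal strategies exist and that their
outcomes form a continuous frontier. The proof is by compactness, and does not
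say how to find these strategies.

They also point out that the two sets of optima have no reason to be
comparable, except at the herd immunity threshold~\cite[Remark~1.2]{ddz}. When
vaccine is scarce, the relevant loss is the prevalence, and it is much less
understood than the reproduction number. In this article we determine, for
symmetric contacts, which guarantees on the prevalence an efficient algorithm
can offer. The answer ties the two losses together.

\subsection{Control and eradication}

A health authority may aim at \emph{eradication}:
\begin{equation}\label{eq:erad}
  \begin{cases}
    \textbf{Minimize: } & \text{the coverage}\\
    \textbf{subject to: } & R_e\leq 1,
  \end{cases}
\end{equation}
or settle for \emph{control}:
\begin{equation}\label{eq:control}
  \begin{cases}
    \textbf{Minimize: } & \text{the endemic prevalence}\\
    \textbf{subject to: } & \text{a given coverage.}
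  \end{cases}
\end{equation}
The choice between the two is a classical topic in health
economics~\cite{barrett}. In a heterogeneous population, control can be far
cheaper than eradication, since a few well placed doses may confine the disease
to a small core. We shall see that, in the worst case, these doses cannot be
located efficiently.

\subsection{Literature on the computation of vaccination strategies}

Problem~\eqref{eq:erad} was studied by Hill and Longini~\cite{hl}. It is convex
when the kernel is symmetric and positive semi-definite~\cite{cairns,ddz-Re}.
Convex formulations also exist for suitable non-linear costs~\cite{preciado}.
Its discrete version, where vertices are removed from a graph, is
NP-complete~\cite{vm}; Saha, Adiga, Prakash and Vullikanti~\cite{saha}
approximate it within a factor logarithmic in the size of the graph, with a
slightly relaxed threshold.

For losses which count infections, Mai, La and Battou~\cite{mai} give a convex
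relaxation in a related SIS model, and Babay \textit{et al.}~\cite{babay} give
bicriteria algorithms in a percolation model. We are not aware of a published
sharp approximation result for Problem~\eqref{eq:control}.

Some strategies do not require the kernel. Vaccinating according to the endemic
equilibrium gives herd immunity~\cite{ddz-hit}. For reciprocal contacts,
Wallinga, van Boven and Lipsitch~\cite{wallinga} read the marginal effect of a
dose on $R_e$ from the local incidence and force of infection. Walsh, Ye,
Anderson and Sun~\cite{walsh} eliminate an SIS epidemic by decentralized
adaptive gains; their aim is elimination with bounded gains rather than minimal
cost. Elahi, M\"urmann and Thiran~\cite{elahi} first learn the graph from a
stochastic epidemic and then vaccinate.

\subsection{Main results}

\subsubsection{The model}

Features belong to a probability space $(\Omega,\mathcal{F},\mu)$. The following
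assumption holds \textbf{throughout the paper}.

\begin{hyp}[Symmetric SIS model]\label{hyp:sym}
  The transmission kernel $k:\Omega^2\to\R_+$ is measurable and symmetric, with
  $\sup_x\int k(x,y)^q\,\mu(\rd y)<\infty$ for some $q>1$. The recovery rate is
  constant, equal to $1$. The cost is uniform.
\end{hyp}

We write $\int f$ for $\int_\Omega f\,\rd\mu$, and set $\langle f,g\rangle=\int fg$
and $\T f(x)=\int k(x,y)f(y)\,\mu(\rd y)$. A strategy is an element $\eta$ of the
set $\Delta$ of measurable functions from $\Omega$ to $[0,1]$. As in~\cite{ddz},
$\eta(x)$ is the \textbf{non-vaccinated} fraction at feature $x$. Let $\gm_\eta$
be the maximal solution in $\Delta$ of $g=(1-g)\T(\eta g)$. The cost and the
prevalence are:
\[
  C(\eta)=\int(1-\eta)\quad\text{and}\quad \I(\eta)=\int\eta\,\gm_\eta,
\]
and $R_e(\eta)$ is the spectral radius of $f\mapsto\T(\eta f)$. We set
$R_0=R_e(\un)$. A pair $(c,\ell)$ is \emph{attainable} if some strategy has
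$C\leq c$ and $\I\leq\ell$. Every point of the Pareto frontier for $\I$ is
attainable.

The model is \emph{positive semi-definite} if $\langle f,\T f\rangle\geq0$ for
all bounded $f$, as is the case for proportionate mixing. It is \emph{finite} if
$\Omega=\{1,\dots,n\}$ and the sizes $\mu_i>0$ and the rates $k_{ij}$ are
rational numbers, written in binary. To treat two classes of models at once, we
put:
\[
  a=2\ \text{ for general symmetric models},\qquad
  a=1\ \text{ for positive semi-definite models}.
\]

\subsubsection{What can be computed}

\begin{theorem}[Eradication and control in polynomial time]\label{thm:algo}
  Given a finite model and a rational $\varepsilon\in(0,1]$, the following can
  be computed in time polynomial in the length of the input.
  \begin{enumerate}[(i)]
  \item\label{it:erad} A strategy $\hat\eta$ such that $\I(\hat\eta)=0$ and:
    \[
      C(\hat\eta)\leq a\,C(\eta)+\I(\eta)+\varepsilon
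      \quad\text{for all }\eta\in\Delta.
    \]
  \item\label{it:control} Given also an attainable rational pair $(c,\ell)$ with
    $c>0$, a strategy $\tilde\eta$ such that:
    \[
      C(\tilde\eta)\leq(1+\varepsilon)\,c\quad\text{and}\quad
      \I(\tilde\eta)\leq5\left(\frac{c+\ell}{\varepsilon}\right)^{1/3}.
    \]
  \end{enumerate}
\end{theorem}

These bounds depend neither on the number of groups nor on the size of the
rates. The case $a=1$ of~\ref{it:erad} follows quickly
from~\cite{ddz-Re,ddz-hit}. The case $a=2$ rests on a new variational lower
bound for $2C+\I$, see Proposition~\ref{prop:key}.

Theorem~\ref{thm:algo} leaves a wide gap: with a budget slightly below
$ac+\ell$, it offers no more than with a budget slightly above $c$. Under the
Unique Games Conjecture (UGC) of Khot~\cite{khot}, this cannot be avoided.

\begin{theorem}[The threshold and the exponent are sharp]\label{thm:hard}
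  Assume the UGC. Fix a rational $r>0$ and $\varepsilon\in(0,1/6)$. In each of
  the two classes, given a finite model and a rational $c>0$ with
  $\ell=rc\leq\varepsilon$, it is NP-hard to distinguish between:
  \begin{enumerate}
  \item[\textup{(Y)}] the pair $(c,\ell)$ is attainable;
  \item[\textup{(N)}] every strategy with $C(\eta)\leq(1-\varepsilon)(ac+\ell)$
    has $\I(\eta)>\ell^{1/3+\varepsilon}$.
  \end{enumerate}
  When \textup{(Y)} holds, it is also NP-hard to find a strategy with
  $C(\eta)\leq(1-\varepsilon)(ac+\ell)$ and $\I(\eta)\leq\ell^{1/3+\varepsilon}$.
\end{theorem}

So let $\ell/c$ be fixed and $\ell$ small, and let the budget be a fixed multiple
of $c$. Assuming the UGC and $\mathrm{P}\neq\mathrm{NP}$, the best power of
$\ell$ that can be guaranteed is $\ell^{1/3}$ for all budgets strictly between
$c$ and $ac+\ell$. Above $ac+\ell$, the guaranteed prevalence drops to zero.

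We can then settle the approximability of the total cost, where an infection is
worth $\lambda$ doses.

\begin{corollary}[The total cost]\label{cor:price}
  Fix a rational $\lambda>0$. On finite models of each class, the eradication
  strategy of Theorem~\ref{thm:algo}~\ref{it:erad} yields a polynomial time
  approximation of $\min_\Delta(C+\lambda\I)$ within any factor larger than
  $\max(a,1/\lambda)$. Under the UGC, approximating this minimum within a factor
  $\rho$, where $1\leq\rho<\max(a,1/\lambda)$, is NP-hard.
\end{corollary}

However mild the disease, eradication thus has the best worst-case ratio among
efficient methods. The results also separate the two losses of~\cite{ddz}. On
positive semi-definite models, the problem for $R_e$ is convex, while the problem
for $\I$ admits no constant factor approximation (under the UGC and
$\mathrm{P}\neq\mathrm{NP}$).

\subsubsection{Reaching the thresholds by feedback}

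Let now $\Omega$ be general, and suppose that protection wanes, so that the
coverage can be adjusted in both directions. Let $h_t(x)$ be the infected
fraction at feature $x$ and $F_t=\T h_t$ the force of infection. For
$\omega,\theta>0$, consider:
\begin{equation}\label{eq:feedback}
  \partial_th=(\eta-h)_+\,F-h,\qquad
  \partial_t\eta=\omega\,\eta(1-\eta)(1-p),\qquad
  h_0\in\Delta,\quad\eta_0=1/2,
\end{equation}
where the \emph{index} $p$ is either $hF/\theta^2$ or $F^2/\theta^2$. For a
strategy which is constant in time and $h\leq\eta$, the first equation is the SIS
equation of~\cite{ddz}, written for $h=\eta u$. The second is an imitation
dynamics in the style of Bauch~\cite{bauch}, with indices close to the one
in~\cite{wallinga}. Each subpopulation uses only its own prevalence and force of
infection. We write $\av{f}=T^{-1}\int_0^Tf_t\,\rd t$.

\begin{theorem}[Local feedback laws]\label{thm:feedback}
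  Let $\omega,\theta>0$ and $h_0\in\Delta$. For both indices, we have
  $\av{h^2}\leq\theta^2+O(1/T)$ at every feature. Furthermore:
  \begin{enumerate}[(i)]
  \item\label{it:lawA} If $p=hF/\theta^2$, then
    $\av{C(\eta)}\leq\inf_\Delta(2C+\I)+O(1/T)$.
  \item\label{it:lawB} If $p=F^2/\theta^2$ and the model is positive
    semi-definite, then $\av{C(\eta)}\leq c_\star+O(1/T)$, where $c_\star$ is the
    minimal cost of herd immunity.
  \end{enumerate}
  The implied constants depend only on $\omega$, $\theta$ and $\sup\T\un$.
\end{theorem}

In case~\ref{it:lawB}, an arbitrarily low mean prevalence is maintained with no
more vaccine than the exact optimum of Problem~\eqref{eq:erad}, although the
kernel is never estimated. We need neither a separation of time scales nor
convergence to an equilibrium.

\subsubsection{An illustrative example: two groups}

Take two groups of sizes $\alpha\leq1/2$ and $1-\alpha$, with no transmission
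inside a group, and $R_0>1$. Then $R_e(\eta)=R_0\sqrt{\eta_1\eta_2}$ and
$c_\star=\alpha(1-R_0^{-2})$. The program~\eqref{eq:sdp} which defines $\hat\eta$
has value $2\alpha(1-1/R_0)$. As $\alpha\to0$, this is much less than the cost
$\I(\un)\sim(R_0-1/R_0)\sqrt\alpha$ of the equilibrium strategy
of~\cite{ddz-hit}. For $\alpha=1/2$, the value is equal to $\I(\un)$, and it is
equivalent to $2c_\star$ as $R_0\to\infty$. Both coefficients in $2C+\I$ are thus
already visible on two groups.

\subsection{Structure of the paper}

Section~\ref{sec:ineq} contains the inequalities which link the two losses. We
prove Theorem~\ref{thm:algo} in Section~\ref{sec:algo}, Theorem~\ref{thm:hard}
and Corollary~\ref{cor:price} in Section~\ref{sec:hard}, and
Theorem~\ref{thm:feedback} in Section~\ref{sec:feedback}.
Section~\ref{sec:summary} gives a summary and the extension to the SIR attack
rate.

\section{Comparison of the two losses}\label{sec:ineq}

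\subsection{The setting}

Set $D=\sup\T\un<\infty$ and $\Phi(t)=t/(1+t)$. The iterates of the monotone map
$g\mapsto\Phi(\T(\eta g))$, started from $\un$, decrease to $\gm_\eta$. Hence,
for $g\in\Delta$:
\begin{equation}\label{eq:sub}
  g\leq\Phi(\T(\eta g))\ \Longrightarrow\ g\leq\gm_\eta.
\end{equation}
For $\delta>0$, iterating $g\mapsto\Phi(\T(\eta g)+\delta)$ from $\un$ gives a
fixed point $g^\delta$, which satisfies:
\begin{equation}\label{eq:gdelta}
  \Phi(\delta)\leq g^\delta\leq\Phi(D+\delta),\qquad
  \T(\eta g^\delta)\leq\frac{g^\delta}{1-g^\delta},\qquad
  g^\delta\downarrow\gm_\eta\ \text{ as }\delta\downarrow0.
\end{equation}
For the last point, notice that the monotone limit is an equilibrium which
dominates $\gm_\eta$.

We use the following known facts. By~\cite[Section~4]{ddz}, the conditions
$R_e(\eta)\leq1$, $\gm_\eta=0$ and $\I(\eta)=0$ are equivalent, and the minimum
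$c_\star$ of $C$ under these conditions is attained.
By~\cite[Proposition~4.4]{ddz-hit}, applied to the kernel $k(x,y)\eta(y)$, we
have:
\begin{equation}\label{eq:hit}
  R_e\big(\eta(1-\gm_\eta)\big)\leq1\quad\text{for all }\eta\in\Delta.
\end{equation}
The strategy in~\eqref{eq:hit} has cost $C(\eta)+\I(\eta)$, so that:
\begin{equation}\label{eq:cstar}
  c_\star=\min_\Delta\,(C+\I).
\end{equation}

\subsection{Quadratic bounds under herd immunity}

The next lemma is a form of the Schur test.

\begin{lemma}\label{lem:schur}
  Let $R_e(\eta)\leq1$, and let $f,h$ be bounded and measurable.
  \begin{enumerate}[(i)]
  \item\label{it:schur} We have $|\langle\eta f,\T(\eta f)\rangle|\leq\int\eta f^2$.
  \item\label{it:psd} If the model is positive semi-definite, then
    $\int\eta\,(\T h)^2\leq\langle h,\T h\rangle$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  With $g=g^\delta$, we have
  $2|f(x)f(y)|\leq f(x)^2g(y)/g(x)+f(y)^2g(x)/g(y)$. By symmetry of $k$
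  and~\eqref{eq:gdelta}, the left-hand side of~\ref{it:schur} is at most
  $\int\eta f^2/(1-g^\delta)$. Now let $\delta\downarrow0$ and use $\gm_\eta=0$.

  For~\ref{it:psd}, set $F=\T h$. Then~\ref{it:schur} gives
  $0\leq\langle h-\eta F,\T(h-\eta F)\rangle\leq\langle h,\T h\rangle-\int\eta F^2$.
\end{proof}

\subsection{A variational lower bound on the prevalence}

We start with an inequality between four real numbers.

\begin{lemma}[Two-point inequality]\label{lem:scalar}
  For $i=1,2$, let $g_i\in(0,1)$ and $w_i\geq0$, and set:
  \begin{equation}\label{eq:ab}
    \alpha_i=\frac{(1-g_i)^2}{g_i}\,(w_i^2+g_i)\quad\text{and}\quad
    \beta_i=g_i\,(w_i^2+g_i).
  \end{equation}
  Then we have $(2-\beta_1-\beta_2)\,w_1w_2\leq\alpha_1g_2+\alpha_2g_1$.
\end{lemma}

\begin{proof}
  We may assume that $w_1w_2>0$ and $g_1\leq g_2$. Set $s_i=1-g_i$ and:
  \[
    A=s_1g_2,\qquad B=s_2g_1,\qquad P=s_1^2g_2+s_2^2g_1,\qquad
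    S=(g_1+g_2)(s_1+s_2).
  \]
  We have $A-B=g_2-g_1\geq0$, $S=2(A+B)-(g_2-g_1)^2$ and $S\leq1$. Since
  $S=2-g_1^2-g_2^2-2s_1s_2$, the difference $E$ between the right-hand and the
  left-hand sides of the claim is:
  \[
    E=\frac{(Aw_1-Bw_2)^2}{g_1g_2}+P+w_1w_2\,(g_1w_1^2+g_2w_2^2)-S\,w_1w_2.
  \]
  Put $z=\sqrt{w_1/w_2}$. The inequality of arithmetic and geometric means,
  applied to the two middle terms, gives:
  \begin{equation}\label{eq:E}
    \frac{E}{w_1w_2}\geq\frac{(Az-B/z)^2}{g_1g_2}
    +2\sqrt{P\,(g_1z^2+g_2z^{-2})}-S.
  \end{equation}

  Suppose $z\leq1$. By the Cauchy--Schwarz inequality, the square root is at
  least $A/z+Bz$. This is at least $A+B$, the difference being $(1-z)(A/z-B)$. As
  $S\leq2(A+B)$, we get $E\geq0$.

  Suppose $z\geq1$, and set $t=2\sqrt{g_1g_2}/(g_1+g_2)\in(0,1]$. As
  $Az-B/z\geq g_2-g_1$, the first term in~\eqref{eq:E} is at least
  $4(1-t^2)/t^2\geq8(1-t)$. Moreover, $P\geq g_1g_2(s_1+s_2)^2/(g_1+g_2)$ by the
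  Cauchy--Schwarz inequality, and $g_1z^2+g_2z^{-2}\geq2\sqrt{g_1g_2}$. The
  second term is thus at least $St^{3/2}$. Since
  $S(1-t^{3/2})\leq\frac32(1-t)$, we get $E\geq0$ again.
\end{proof}

\begin{proposition}[Lower bound on $2C+\I$]\label{prop:key}
  Let $w\geq0$ be bounded and measurable, and let $j$ be a symmetric measurable
  kernel such that, for all $x,y\in\Omega$:
  \[
    0\leq j(x,y)\leq k(x,y)\,w(x)w(y)\quad\text{and}\quad
    \int j(x,\cdot)\leq1.
  \]
  Then, for all $\eta\in\Delta$:
  \[
    \iint j-\int w^2\leq2\,C(\eta)+\I(\eta).
  \]
\end{proposition}

\begin{proof}
  Set $J=\iint j(x,y)\eta(x)\eta(y)\,\mu(\rd x)\mu(\rd y)$. From
  $1\leq\eta(x)\eta(y)+(1-\eta(x))+(1-\eta(y))$ and the bound on the marginals of
  $j$, we get $\iint j\leq J+2C(\eta)$.

  Let $g=g^\delta$, and define the bounded non-negative functions $\alpha$ and
  $\beta$ from $g$ and $w$ as in~\eqref{eq:ab}. By Lemma~\ref{lem:scalar}:
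  \[
    j(x,y)\,\big(2-\beta(x)-\beta(y)\big)\leq
    k(x,y)\,\big(\alpha(x)g(y)+\alpha(y)g(x)\big),
  \]
  this being trivial when the left-hand side is negative. Multiply by
  $\eta(x)\eta(y)/2$ and integrate. Using symmetry and~\eqref{eq:gdelta}, we
  obtain:
  \[
    J\leq\int\eta\beta+\int\eta\,\alpha\,\T(\eta g)
    \leq\int\eta\left(\beta+\frac{\alpha g}{1-g}\right)
    =\int\eta\,(w^2+g).
  \]
  As $\delta\downarrow0$, we have $\int\eta g^\delta\to\I(\eta)$, and the result
  follows.
\end{proof}

\section{Algorithms for finite models}\label{sec:algo}

We rely on the ellipsoid method~\cite[Chapter~4]{gls}. It minimizes a convex
function, up to an additive error $\varepsilon$, over a convex body with known
inner and outer balls. The running time is polynomial in the data and in
$\log(1/\varepsilon)$, provided that values and membership can be computed in
polynomial time.

\subsection{Eradication}

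Set $S_{ij}=\mu_i\mu_jk_{ij}$. Consider the following semi-definite program, in a
vector $\xi\in\R_+^n$ and a symmetric matrix $M$ with non-negative entries:
\begin{equation}\label{eq:sdp}
  \begin{cases}
    \textbf{Minimize: } & \sum_i\mu_i\xi_i\\[2pt]
    \textbf{subject to: } & M_{ij}\geq S_{ij}\big(1-\frac{\xi_i+\xi_j}{2}\big)
    \text{ for all }i,j,\quad\Diag(\mu)-M\succeq0.
  \end{cases}
\end{equation}
It is modeled on the linear relaxation of the vertex cover
problem~\cite{hochbaum}.

\begin{proposition}[Properties of the program]\label{prop:sdp}
  If $(\xi,M)$ is feasible for~\eqref{eq:sdp}, then $\hat\eta=(1-\xi)_+$
  satisfies $R_e(\hat\eta)\leq1$ and $C(\hat\eta)\leq\sum_i\mu_i\xi_i$. The value
  of~\eqref{eq:sdp} is at most $\inf_\Delta(2C+\I)$.
\end{proposition}

\begin{proof}
  The bound on the cost is clear. We have
  $\sqrt{\hat\eta_i\hat\eta_j}\leq(1-(\xi_i+\xi_j)/2)_+$, and thus
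  $S_{ij}\sqrt{\hat\eta_i\hat\eta_j}\leq M_{ij}$. Now $R_e(\hat\eta)$ is the
  largest eigenvalue of the symmetric non-negative matrix with entries
  $k_{ij}\sqrt{\mu_i\hat\eta_i\,\mu_j\hat\eta_j}$. Therefore:
  \[
    R_e(\hat\eta)=\max_{f\in\R_+^n\setminus\{0\}}
    \frac{\sum_{i,j}S_{ij}\sqrt{\hat\eta_i\hat\eta_j}\,f_if_j}{\sum_i\mu_if_i^2}
    \leq1.
  \]

  The point $\xi_i=3$, $M_{ij}=\min\mu/(2n)$ is strictly feasible. Hence the
  value of~\eqref{eq:sdp} is that of its Lagrangian dual. This is the supremum of
  $\sum_{i,j}S_{ij}Z_{ij}-\sum_i\mu_iX_{ii}$ over the symmetric matrices $X$ and
  $Z$ such that:
  \[
    X\succeq0,\qquad0\leq Z_{ij}\leq X_{ij},\qquad
    \sum_jS_{ij}Z_{ij}\leq\mu_i.
  \]
  Since $X_{ij}\leq\sqrt{X_{ii}X_{jj}}$, Proposition~\ref{prop:key} applies to
  the kernel $(k_{ij}Z_{ij})$ and to $w_i=\sqrt{X_{ii}}$. It bounds the dual
  objective by $2C(\eta)+\I(\eta)$ for every $\eta$.
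\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}~\ref{it:erad}]
  Replacing each $\xi_i$ by $\min(\xi_i,2)$ preserves feasibility, so we may add
  the constraints $\xi_i\leq4$. The feasible set is then bounded, as
  $M_{ij}\leq1$. It contains the box $2\leq\xi_i\leq4$,
  $0\leq M_{ij}\leq\min\mu/n$. The ellipsoid method gives a feasible point within
  $\varepsilon$ of the optimum, and Proposition~\ref{prop:sdp} proves the case
  $a=2$.

  If the matrix $k$ is positive semi-definite, then $R_e(\eta)$ is the largest
  eigenvalue of $k^{1/2}\Diag(\mu\eta)k^{1/2}$. The condition $R_e(\eta)\leq1$ is
  thus the linear matrix inequality $k\Diag(\mu\eta)k\preceq k$. It holds on the
  cube $[0,1/(1+D)]^n$. We can therefore compute a herd immunity strategy of cost
  at most $c_\star+\varepsilon$, and we conclude by~\eqref{eq:cstar}.
\end{proof}

\subsection{Control}

The eradication strategy singles out a small set $B$, outside of which the
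population is almost subcritical. We regard all the non-vaccinated individuals of
$B$ as infected, and spend the budget on limiting what they transmit to the
others.

\begin{proof}[Proof of Theorem~\ref{thm:algo}~\ref{it:control}]
  Set $\nu=c+\ell$.

  \smallskip\noindent\emph{Step 1: a convex surrogate.}
  By~\ref{it:erad}, we can compute $\hat\eta$ with $R_e(\hat\eta)\leq1$ and
  $C(\hat\eta)\leq3\nu$. Let $A=\{\hat\eta\geq1/2\}$ and $B=\Omega\setminus A$,
  so that $\mu(B)\leq6\nu$. For $\varphi$ supported in $A$, define:
  \[
    Q(\varphi)=\int_A\frac{\varphi^2}{\hat\eta}-\langle\varphi,\T\varphi\rangle,
  \]
  and let $Q(\cdot,\cdot)$ be the associated bilinear form.
  Lemma~\ref{lem:schur}~\ref{it:schur} and the bound on $C(\hat\eta)$ give:
  \begin{equation}\label{eq:Q}
    0\leq Q(\varphi)\leq4\int\varphi^2\quad\text{and}\quad
    \int_A\Big(\frac1{\hat\eta}-1\Big)\leq6\nu.
  \end{equation}
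  For $u,v\in[0,1]^n$, set:
  \[
    f_i=\sum_{j\in B}k_{ij}\mu_j\,(1-u_i-v_j)_+\quad\text{and}\quad
    \Psi(u,v)=\max_{0\leq\varphi\leq\un_A}\Big(\int\varphi f-Q(\varphi)\Big).
  \]
  Here $v$ is the coverage, and $u$ marks the groups that we do not try to
  protect. The function $\Psi$ is convex, as a maximum of convex functions. It is
  evaluated in polynomial time by maximizing a concave quadratic function over a
  box.

  \smallskip\noindent\emph{Step 2: the surrogate takes a small value.}
  Let $\eta$ satisfy $C(\eta)\leq c$ and $\I(\eta)\leq\ell$. Set $h=\eta\gm_\eta$
  and $\sigma=\eta-h$. Then $\sigma\T h=h$, and $R_e(\sigma)\leq1$
  by~\eqref{eq:hit}. Take $u=1-\sigma$ and $v=1-\eta$, so that $\int u\leq\nu$
  and $\int v\leq c$. As $(1-u_i-v_j)_+\leq\sigma_i\eta_j$, we have:
  \[
    f\leq\sigma\T(\eta\un_B)\leq\sigma\T(\sigma\un_B)+h.
  \]
  Let $0\leq\varphi\leq\un_A$. Apply Lemma~\ref{lem:schur}~\ref{it:schur} to
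  $\sigma$ and $\varphi+\un_B$, and use
  $\int\sigma\varphi^2\leq\int(\sigma\varphi)^2+\nu$. This gives:
  \[
    2\langle\sigma\varphi,\T(\sigma\un_B)\rangle
    \leq\int\sigma\varphi^2-\langle\sigma\varphi,\T(\sigma\varphi)\rangle+\mu(B)
    \leq Q(\sigma\varphi)+7\nu.
  \]
  By~\eqref{eq:Q}, we have
  $Q(\sigma\varphi)\leq2Q(\varphi)+2Q(u\varphi)\leq2Q(\varphi)+8\nu$. Hence
  $\Psi(u,v)\leq\frac{15}2\nu+\ell\leq9\nu$.

  By convex minimization, we can therefore compute $u,v\in[0,1]^n$ such that:
  \[
    \int u\leq\nu,\qquad\int v\leq c,\qquad\Psi(u,v)\leq10\nu.
  \]
  From now on, $u$, $v$ and $f$ refer to this computed point.

  \smallskip\noindent\emph{Step 3: rounding.}
  Define $\tilde\eta=1$ on $A$ and $\tilde\eta=(1-v/(1-\varepsilon/2))_+$ on $B$.
  Its cost is at most $c/(1-\varepsilon/2)\leq(1+\varepsilon)c$. Let
  $A'=A\cap\{u\leq\varepsilon/2\}$. Then
  $\mu(A\setminus A')\leq2\nu/\varepsilon$, and $\T(\tilde\eta\un_B)\leq2f$ on
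  $A'$.

  Let $\tilde h=\tilde\eta\,\gm_{\tilde\eta}$, $\varphi=\tilde h\un_{A'}$ and
  $\psi=\tilde h\un_{A\setminus A'}$. On $A$, the equilibrium equation reads
  $\T\tilde h=\tilde h/(1-\tilde h)\geq\tilde h+\tilde h^2$. Multiplying by
  $\varphi$ and using~\eqref{eq:Q}, we get:
  \[
    \int\varphi^3
    \leq\langle\varphi,\T(\varphi+\psi)\rangle-\int\varphi^2+2\int\varphi f
    \leq-Q(\varphi,\varphi+\psi)+6\nu+2\int\varphi f.
  \]
  Since $Q(\varphi+\psi)\geq0$, we have:
  \[
    Q(\varphi,\varphi+\psi)\geq\frac{Q(\varphi)-Q(\psi)}2
    \geq\frac{Q(\varphi)}2-\frac{4\nu}\varepsilon.
  \]
  Testing the definition of $\Psi$ with $\varphi/4$ gives
  $2\int\varphi f\leq Q(\varphi)/2+80\nu$. Altogether,
  $\int\varphi^3\leq90\nu/\varepsilon$. With $b=(\nu/\varepsilon)^{1/3}$,
  H\"older's inequality yields:
  \[
    \I(\tilde\eta)\leq\int\varphi+\mu(A\setminus A')+\mu(B)\leq4.5\,b+8b^3.
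  \]
  This is at most $5b$ if $b\leq1/5$. Otherwise, $\I(\tilde\eta)\leq1\leq5b$.
\end{proof}

\section{Hardness below the threshold}\label{sec:hard}

\subsection{Two hard problems}

Assume the UGC. We use the following results, in the gap form given by their
reductions.

\begin{description}
\item[Vertex cover] (Khot and Regev~\cite{kr}.) Fix $\delta\in(0,1/2)$. Given a
  graph $G$ and an integer $q\geq1$, it is NP-hard to distinguish between:
  \emph{(yes)} $G$ has a vertex cover of size at most $q$; \emph{(no)} all its
  vertex covers have size at least $2(1-\delta)q$.
\item[Length-bounded cut] (Lee~\cite[Theorem~1.3, third item]{lee}.) For every
  integer $B\geq1$, there is an integer $L\geq B$ with the following property.
  Given an undirected graph $H$, two distinct vertices $\so,\ta$ and an integer
  $p\geq1$, it is NP-hard to distinguish between: \emph{(yes)} by deleting at
  most $p$ inner vertices, one can make the distance from $\so$ to $\ta$ at least
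  $L$; \emph{(no)} after deleting any set of at most $Bp$ inner vertices, this
  distance is at most $L/B$. Here \emph{inner} means different from $\so$ and
  $\ta$.
\end{description}

A recent preprint~\cite{openai} announces the factor two hardness of vertex cover
without the conjecture; we do not use it. By applying both reductions to the same
Boolean formula, we see that it is NP-hard to decide whether two given instances
are both \emph{yes} or both \emph{no}.

\subsection{The construction}

Almost all the population will belong to one group $\ta$, which is barely
subcritical and so amplifies any infection that reaches it. To protect it, one
has to vaccinate a vertex cover of $G$. One must also either vaccinate an endemic
core $\so$, or cut all the short paths from $\so$ to $\ta$.

Fix $a$, $r$ and $\varepsilon$ as in Theorem~\ref{thm:hard}. Choose a rational
$\delta$ with $0<\delta<\min(1/2,r/4)$ and:
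\begin{equation}\label{eq:delta}
  a(1-\delta)^3+(1-\delta)(r-2\delta)>(1-\varepsilon)(a+r).
\end{equation}
Choose an integer $B\geq\max(2r/\delta,8/\varepsilon)$, and take instances
$(G,q)$ and $(H,\so,\ta,p)$ as above. When $a=1$, replace $G$ by a single vertex
with a loop, and set $q=1$. For both values of $a$, the graph $G$ has a cover of
size at most $q$ in the \emph{yes} case, and all its covers have size at least
$a(1-\delta)q$ in the \emph{no} case.

The groups are the vertices of the disjoint union of $G$ and $H$. For $i\neq\ta$,
define weights:
\[
  m_i=\frac{1-\delta}q\ \text{ on }G,\qquad
  m_i=\frac\delta p\ \text{ on the inner vertices of }H,\qquad
  m_\so=r-2\delta.
\]
Let $M=1+\sum_{i\neq\ta}m_i$ and $m=\min(1,\min_{i\neq\ta}m_i)$. Let
$N=\lfloor(L-1)/2\rfloor$, so that $N\geq L/4$. Set:
\[
  \zeta=\frac{\zeta_0\,m}M,\qquad\chi=\frac\zeta{2M},\qquad
  \tau=\zeta^N,\qquad R=\frac2{\delta m}.
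\]
Here $\zeta_0\leq\min(\delta,1/12)$ is a positive rational constant. Since
$\tau\leq\zeta_0/M$, we can choose it, depending only on $r$, $\varepsilon$ and
$\delta$, so that:
\begin{equation}\label{eq:tau}
  r\tau^3\leq\varepsilon,\qquad2(2+r)\tau^2\leq1,\qquad
  \frac\delta4\,\tau^{1+\varepsilon}>(r\tau^3)^{1/3+\varepsilon}.
\end{equation}

We take $c=\tau^3$ and $\ell=r\tau^3$. The sizes are $\mu_i=\tau^3m_i$ for
$i\neq\ta$, and $\mu_\ta=1-\tau^3(M-1)\in[1/2,1]$. We also set $m_\ta=\mu_\ta$,
so that $\sum_im_i\leq M$. The non-zero entries of the symmetric kernel are as
follows.
\begin{itemize}
\item \emph{Strong links:} $k_{ij}=R/\tau^3$ if $\{i,j\}$ is an edge of $G$, or if
  $i=j=\so$.
\item \emph{Weak links:} $k_{ij}=\chi/\tau^3$ if $\{i,j\}$ is an edge of $H$ not
  containing $\ta$; and $k_{i\ta}=\chi/\tau$ if $i$ is a neighbor of $\ta$ in $H$
  or a vertex of $G$.
\item \emph{Other diagonal entries:} $k_{\ta\ta}=(1-\tau)/\mu_\ta$, and
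  $k_{ii}=1/(2\mu_i)$ for the remaining groups.
\end{itemize}
This model is built in polynomial time.

When $a=1$, it is positive semi-definite. Indeed, the matrix
$(\sqrt{\mu_i\mu_j}\,k_{ij})$ has diagonal entries at least $1/2$. Its
off-diagonal entries lie in $[0,\chi\sqrt{m_im_j}]$, so its off-diagonal part has
norm at most $\chi M\leq1/2$.

For a strategy $\eta$, write $h=\eta\gm_\eta$ and $F=\T h$, so that
$h=\eta\,\Phi(F)=(\eta-h)F$. Set $z_i=h_i$ for $i\neq\ta$, and
$z_\ta=h_\ta/\tau$. A weak link $\{i,j\}$ contributes $\chi m_jz_j$ to $F_i$ if
$i\neq\ta$, and $\tau^2\chi m_jz_j$ if $i=\ta$.

\subsection{Analysis of the construction}

\begin{lemma}[The \emph{yes} case]\label{lem:yes}
  In the \emph{yes} case, the pair $(c,\ell)$ is attainable.
\end{lemma}

\begin{proof}
  Vaccinate fully the cover of $G$ and the cut of $H$, and no one else. The cost
  is at most $\tau^3(1-\delta)+\tau^3\delta=c$. No strong link remains between
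  non-vaccinated groups, except the loop at $\so$.

  Let $i\neq\so$ be non-vaccinated, and write $j\sim i$ for a weak link. The
  inequality $h_i\leq F_i$ gives $z_i\leq z_i/2+\chi\sum_{j\sim i}m_jz_j$ if
  $i\neq\ta$, and $z_\ta\leq\chi\sum_{j\sim\ta}m_jz_j$. In both cases:
  \[
    z_i\leq\zeta\max_{j\sim i}z_j.
  \]
  If $z_i>0$, move repeatedly to a neighbor achieving this maximum. The value of
  $z$ is multiplied by at least $1/\zeta>1$ at each step. The path is therefore
  simple, avoids vaccinated groups and ends at $\so$, where $z_\so\leq1$. This
  gives $z_i\leq\zeta$ for all $i\neq\so$.

  The vertices of $G$ are weakly linked to $\ta$ only. A simple path from $\ta$
  to $\so$ thus lies in $H$, and has length at least $L$ if it avoids the cut.
  Hence $z_\ta\leq\zeta^L\leq\zeta\tau^2$. As $M\zeta\leq\delta$, we conclude
  that:
  \[
    \I(\eta)\leq\tau^3(r-2\delta)+\tau^3M\zeta+\tau z_\ta\leq r\tau^3.\qedhere
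  \]
\end{proof}

We call a strategy $\eta$ \emph{cheap} if
$C(\eta)\leq(1-\varepsilon)(ac+\ell)$. We call it \emph{open} if there exist:
\begin{itemize}
\item a strong link $\{i,j\}$, possibly a loop, with $\eta_i,\eta_j\geq\delta$;
\item a path of at most $L/B$ weak links from $i$ to $\ta$, with $\eta\geq1/2$ at
  its intermediate vertices.
\end{itemize}

\begin{lemma}[The \emph{no} case]\label{lem:no}
  In the \emph{no} case, every cheap strategy is open.
\end{lemma}

\begin{proof}
  Suppose $\eta$ is not open. Each vertex of $G$ is weakly linked to $\ta$, so
  the vertices of $G$ with $\eta_i<\delta$ form a cover. They contribute at least
  $a(1-\delta)^3\tau^3$ to the cost.

  Moreover, either $\eta_\so<\delta$, or more than $Bp$ inner vertices of $H$
  have $\eta_i<1/2$. The first possibility costs at least
  $(1-\delta)(r-2\delta)\tau^3$. The second costs at least
  $B\delta\tau^3/2\geq r\tau^3$. By~\eqref{eq:delta}, $\eta$ is not cheap.
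\end{proof}

\begin{lemma}[Amplification]\label{lem:amp}
  In either case, a cheap and open strategy has $\I(\eta)>\ell^{1/3+\varepsilon}$.
\end{lemma}

\begin{proof}
  Let $\{i,j\}$ be the strong link, and let $g=\frac12\un_{\{i,j\}}$. On
  $\{i,j\}$, we have $\T(\eta g)\geq Rm\delta/2=1$. By~\eqref{eq:sub}, we get
  $z_i\geq\delta/2$.

  We may take the path to be simple. Consider one of its steps, from $i'$ to
  $j'$. If $j'\neq\ta$, then
  $z_{j'}\geq\frac12\Phi(\chi mz_{i'})\geq\chi mz_{i'}/4$. Let now $j'=\ta$. As
  $\eta$ is cheap, \eqref{eq:tau} gives $1-\eta_\ta\leq2(2+r)\tau^3\leq\tau$. If
  $z_\ta\leq1$, then:
  \[
    h_\ta=(\eta_\ta-h_\ta)F_\ta
    \geq(1-2\tau)\big((1-\tau)h_\ta+\tau^2\chi mz_{i'}\big).
  \]
  Hence $3\tau h_\ta\geq\tau^2\chi mz_{i'}/2$, that is,
  $z_\ta\geq\chi mz_{i'}/6$. This last bound is trivial if $z_\ta>1$.

  Each step thus multiplies $z$ by at least
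  $\chi m/6=\zeta^2/(12\zeta_0)\geq\zeta^2$. Since $2L/B\leq\varepsilon N$, we get
  $z_\ta\geq\delta\tau^\varepsilon/2$. Therefore
  $\I(\eta)\geq\mu_\ta\tau z_\ta\geq\delta\tau^{1+\varepsilon}/4$, and we conclude
  by~\eqref{eq:tau}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
  Lemma~\ref{lem:yes} gives (Y) in the \emph{yes} case. Lemmas~\ref{lem:no}
  and~\ref{lem:amp} give (N) in the \emph{no} case.

  Suppose now that an algorithm finds a cheap strategy with
  $\I\leq\ell^{1/3+\varepsilon}$ whenever (Y) holds. In the \emph{yes} case its
  output is cheap and not open, by Lemma~\ref{lem:amp}. In the \emph{no} case no
  strategy has these two properties. Both can be checked in polynomial time, so
  the algorithm distinguishes the two cases.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
  Whether $R_0\leq1$ is decided in polynomial time, and doing nothing is then
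  optimal. Suppose $R_0>1$. Since $aC+\I\leq\max(a,1/\lambda)(C+\lambda\I)$,
  Theorem~\ref{thm:algo}~\ref{it:erad} gives the announced ratio up to an
  additive error. By~\eqref{eq:cstar} and the bound $R_e(\eta)\geq R_0\min\eta$,
  the optimum is at least $\min(1,\lambda)(1-1/R_0)\min\mu$. The number $R_0-1$
  is a non-zero eigenvalue of a rational matrix of polynomial encoding length, so
  $\log(1/(R_0-1))$ is polynomially bounded from above. The additive error can
  thus be made an arbitrarily small fraction of the optimum in polynomial time.

  Let now $1\leq\rho<\max(a,1/\lambda)$. The ratio $(a+r)/(1+\lambda r)$ tends to
  $a$ as $r\to0$, and to $1/\lambda$ as $r\to\infty$. We can therefore choose
  $r$, and then $\varepsilon$, such that:
  \[
    (1-\varepsilon)(a+r)>\rho\,(1+\lambda r)\quad\text{and}\quad
    \lambda r\,\varepsilon^{-1/2}\geq a+r.
  \]
  In case (Y), the minimum of $C+\lambda\I$ is at most $(1+\lambda r)c$. In case
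  (N), it is at least $(1-\varepsilon)(a+r)c$, because
  $\ell^{1/3+\varepsilon}\geq\ell^{1/2}\geq\varepsilon^{-1/2}\ell$. An
  approximation within $\rho$ separates the two cases.
\end{proof}

\section{Feedback laws}\label{sec:feedback}

We return to a general feature space. With $F=\T(h_+)$, the vector field
in~\eqref{eq:feedback} is locally Lipschitz for the supremum norm. At each
feature, $\eta$ stays in $(0,1)$. The derivative $\partial_th$ is non-negative
when $h\leq0$, and negative when $h\geq1$. The solution is thus unique and
global, with $h_t\in\Delta$ and $0\leq F_t\leq D$.

Write $v=1-\eta$ for the coverage. Besides these bounds, we only use:
\begin{equation}\label{eq:three}
  \partial_th\leq\eta F-h,\qquad
  \partial_t\log\eta=\omega v(1-p),\qquad
  \partial_t\log v=\omega\eta(p-1).
\end{equation}
Integrating the last two identities gives, at each feature:
\begin{equation}\label{eq:regret}
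  \av{v}\leq\av{vp}+\frac{\log2}{\omega T}\quad\text{and}\quad
  \av{\eta p}\leq1+\frac{\log2}{\omega T}.
\end{equation}
These are the classical no-regret bounds for the replicator equation,
see~\cite{sorin}.

\begin{proof}[Proof of Theorem~\ref{thm:feedback}]
  \emph{The prevalence.} By~\eqref{eq:three}, we have:
  \begin{equation}\label{eq:h2}
    \tfrac12\,\partial_t(h^2)\leq\eta hF-h^2\leq\tfrac12\,(\eta F^2-h^2).
  \end{equation}
  For both indices, this yields $\av{h^2}\leq\theta^2\av{\eta p}+1/T$. We
  conclude by~\eqref{eq:regret}.

  \smallskip\noindent\emph{Point~\ref{it:lawA}.} We first bound $\eta$ from
  below. Fix a feature, and set $V=-\log\eta+\omega Dh/\theta^2$. As
  $p\leq Dh/\theta^2$, we get from~\eqref{eq:three}:
  \[
    \partial_tV\leq\omega\big(\eta\,(1+D^2/\theta^2)-1\big).
  \]
  Let $V_\star=\log(2+D^2/\theta^2)+\omega D/\theta^2$. We have $V\leq V_\star$ at
  time $0$, and $\partial_tV<0$ whenever $V\geq V_\star$. Hence
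  $-\log\eta\leq V_\star$ at all times. Since
  $\partial_t\log(v/\eta)=\omega(p-1)$, we obtain:
  \[
    \av{p}\leq\Lambda,\quad\text{where}\quad\Lambda=1+\frac{V_\star}{\omega T}.
  \]

  The trajectory now provides test functions for Proposition~\ref{prop:key}:
  \[
    j(x,y)=\frac{k(x,y)\av{h(x)h(y)}}{\theta^2\Lambda}\quad\text{and}\quad
    w^2=\frac{\av{h^2}}{\theta^2\Lambda}.
  \]
  Indeed, $j(x,y)\leq k(x,y)w(x)w(y)$ by the Cauchy--Schwarz inequality in time,
  and $\int j(x,\cdot)=\av{p(x)}/\Lambda\leq1$. With
  $\kappa=\inf_\Delta(2C+\I)\leq1$, we get:
  \[
    \int\av{hF-h^2}\leq\theta^2\Lambda\kappa.
  \]
  The first inequality in~\eqref{eq:h2} reads
  $vhF\leq hF-h^2-\frac12\partial_t(h^2)$. Together with~\eqref{eq:regret}, this
  gives:
  \[
    \av{C(\eta)}\leq\Lambda\kappa+\frac1{2\theta^2T}+\frac{\log2}{\omega T}.
  \]

  \smallskip\noindent\emph{Point~\ref{it:lawB}.} Let $\eta_\star=1-v_\star$ be a
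  herd immunity strategy of cost $c_\star$. By symmetry of $k$, \eqref{eq:three}
  and Lemma~\ref{lem:schur}~\ref{it:psd}:
  \[
    \tfrac12\,\partial_t\langle h,\T h\rangle=\int F\,\partial_th
    \leq\int\eta F^2-\langle h,\T h\rangle\leq\theta^2\int(v_\star-v)\,p.
  \]
  As $0\leq\langle h,\T h\rangle\leq D$, we deduce that
  $\int\av{(v-v_\star)p}\leq D/(2\theta^2T)$.

  At each feature, the function $v_\star\log v+\eta_\star\log\eta$ is
  non-positive, starts from $-\log2$, and has derivative
  $\omega(v-v_\star)(1-p)$. Therefore:
  \[
    \av{v}-v_\star\leq\av{(v-v_\star)p}+\frac{\log2}{\omega T}.
  \]
  Integrating over $\Omega$ ends the proof.
\end{proof}

\begin{remark}[On the vaccine]
  If protection wanes at rate $\omega$, the law~\eqref{eq:feedback} amounts to
  giving doses at the rate $\partial_tv+\omega v=\omega v(v+\eta p)\geq0$. The
  long-run consumption is $\omega$ times the mean coverage, as for a constant
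  strategy. Theorem~\ref{thm:feedback} does not cover a lifelong vaccine in a
  closed population.
\end{remark}

\section{Summary of the results}\label{sec:summary}

Table~\ref{tab:summary} gathers the guarantees for an attainable pair $(c,\ell)$.
The first three rows concern polynomial time algorithms on finite models, up to
the arbitrarily small errors of Theorem~\ref{thm:algo}. Under the UGC, they are
sharp in the sense of Theorem~\ref{thm:hard} and Corollary~\ref{cor:price}.

\begin{table}[ht]
  \centering\small
  \begin{tabular}{lcc}
    \toprule
    & Symmetric & Positive semi-definite\\
    \midrule
    Budget sufficient for eradication & $2c+\ell$ & $c+\ell$\\
    Prevalence with budget $(1+\varepsilon)c$ ($\varepsilon$ and $\ell/c$ fixed)
      & $O(\ell^{1/3})$ & $O(\ell^{1/3})$\\
    Ratio for $\min(C+\lambda\I)$ & $\max(2,1/\lambda)$ & $\max(1,1/\lambda)$\\
    \midrule
    Long-run mean coverage under feedback & $\leq2c+\ell$ & $\leq c_\star\leq c+\ell$\\
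    \bottomrule
  \end{tabular}
  \medskip
  \caption{Guarantees under Assumption~\ref{hyp:sym}.}
  \label{tab:summary}
\end{table}

\begin{remark}[The SIR attack rate]
  The authors of~\cite{ddz} expect the SIS model to be representative of other
  epidemic models. This is the case for the first three rows. In a finite model,
  let $\mathfrak{A}(\eta)=\int\eta z$ be the SIR attack rate, where $z$ is the
  maximal solution of $z=1-\exp(-\T(\eta z))$. We have
  $\Phi(t)\leq1-\mathrm{e}^{-t}\leq2\Phi(t/2)$. Monotone iteration then gives
  $\gm_\eta\leq z\leq2\gm_\eta$, that is, $\I\leq\mathfrak{A}\leq2\I$.

  Hence Theorem~\ref{thm:algo} holds for $\mathfrak{A}$, with $10$ in place of
  $5$. Lemma~\ref{lem:amp} holds for $\mathfrak{A}$ since $\mathfrak{A}\geq\I$.
  The proof of Lemma~\ref{lem:yes} only uses $h\leq\min(\eta,\T h)$, which is
  true for $h=\eta z$. So Theorem~\ref{thm:hard} and Corollary~\ref{cor:price}
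  hold unchanged for the attack rate.
\end{remark}

\end{document}
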